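# SHARP ERROR RATES FOR BLOCK ASSIGNMENT VIA LATENT GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile assignment trains a generator by matching observations to a fixed latent lattice. At scale, the matching is refined in blocks of $B$ pairs, and this refinement can stall above the optimal cost. We ask whether the latent space controls how far above, and we determine the worst case up to constants. For a smooth generator and arbitrary bounded latent codes, the gap has order $B^{-2}$ in latent dimension one, $1/(B\log^2 B)$ in dimension two, and $1/B$ in every higher dimension. These bounds do not involve the sample size or the data dimension. The planar rate comes from a geometric inequality: $N$ points in the plane with $\|z_i-z_j\|^2\ge|i-j|$ have diameter at least of order $\sqrt N\log N$, and this order is attained. An evenly spread lattice changes the answer. For every such lattice of $n$ points in dimension $d\ge2$, including Sobol points in the cube, the worst gap has order $B^{-2}+n^{-1/d}B^{-1}$, for blocks up to a fixed fraction of $n$. We deduce an approximate stationarity guarantee on the exact Wasserstein objective for training with stalled block assignments. Our results describe where refinement stops and do not bound the time needed to get there.

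## 1 INTRODUCTION

Several generative models are trained by regression on pairs produced by an assignment solver. NeuroSQL (Anonymous, 2026) pairs $n$ observations with a fixed lattice of $n$ latent quantiles. With exact assignment and squared loss, its objective is a squared Wasserstein distance. Exact assignment is too expensive for large $n$, so its image implementation repeatedly selects blocks of currently matched pairs and re-solves the matching inside each block. Its authors leave the resulting error uncharacterized.

Existing theory identifies the assignments at which such a procedure stops: they admit no improving cycle of length at most $B$ (Chambolle & Hertrich, 2026; Jiang et al., 2026). For bounded costs, the classical argument that cuts a long improving cycle into short pieces bounds their excess cost by $O(1/B)$ (cf. Hopcroft & Karp, 1973; Pettie & Sanders, 2004). The standard geometric obstruction, a rotation by $\pi/B$ (Asplund, 1970), has excess cost of order $B^{-2}$. To our knowledge, the true order has not been determined, even for squared Euclidean matching in the plane.

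In quantile assignment, one side of the matching is a smooth image of a low-dimensional point set chosen by the user. That point set is chosen to approximate the prior. We ask whether it also helps the solver: *do the latent dimension and the spacing of the lattice limit the error of block assignment, whatever the data?* Our contributions are:

- **Three regimes of latent dimension.** For arbitrary codes, the worst gap has order $B^{-2}$, $1/(B\log^2B)$, or $1/B$, according as $d=1$, $d=2$, or $d\ge3$. This also settles the order for quadratic transport on a cube.
- **A sharp planar inequality.** The factor $\log^2B$ comes from a multiscale isoperimetric argument, matched by a space-filling loop with widened gaps.
- **The exact benefit of a lattice.** Every evenly spread lattice has worst gap of order $B^{-2}+n^{-1/d}B^{-1}$. At a fixed block size, the worst case therefore improves as the sample grows.
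- **A training guarantee.** These bounds yield approximate stationarity for the exact objective.

Appendix A proves the geometric lemmas, Appendix B contains the remaining proofs, and Appendix C discusses further related work.

## 2 BLOCK ASSIGNMENT

### 2.1 Background

Consider observations $X_1,\dots,X_n\in\mathbb R^p$, latent codes $Q_1,\dots,Q_n\in[0,1]^d$, a generator $G_\theta$, and a nonnegative cost $\ell$. The objective of Anonymous (2026) and its exactly assigned version are
$$
\mathcal L(\theta,\pi)=\frac1n\sum_{i=1}^n\ell\big(X_i,G_\theta(Q_{\pi(i)})\big),\qquad \bar{\mathcal L}(\theta)=\min_{\pi\in S_n}\mathcal L(\theta,\pi).
$$
For squared loss, $\bar{\mathcal L}$ is the squared Wasserstein-2 distance between the data and the generated points. We study the **gap**
$$
\Delta=\mathcal L(\theta,\pi)-\bar{\mathcal L}(\theta).
$$

### 2.2 Stable assignments

A *block step* selects at most $B$ observations and optimally redistributes the codes they currently hold. It changes the assignment only if the cost strictly decreases. Throughout, $B\ge2$.

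**Definition 1** (Stability). *An assignment $\pi$ is $B$-stable at $\theta$ if no permutation differing from $\pi$ in at most $B$ places has a smaller objective.*

Block steps on independent, uniformly random blocks reach a $B$-stable assignment almost surely. Indeed, an unstable assignment is improved with positive probability at each step, and only finitely many improvements are possible. Conversely, no rule for selecting blocks can leave a $B$-stable assignment, so our lower bounds apply to every such rule.

### 2.3 Balanced lattices

**Definition 2** (Balance). *Let $h=n^{-1/d}$ and let $A\ge1$ be an integer. The codes form an $A$-balanced lattice if every point of $[0,1]^d$ is within distance $Ah$ of a code, and every closed ball of radius $h$ contains at most $A$ codes, counted with multiplicity.*

No minimum separation is required. Regular grids are balanced. So are the first $n$ points of a Sobol sequence, scrambled or not, with $A$ depending only on $d$. To see this, recall that it is a $(t,d)$-sequence in base two (Niederreiter, 1992; Owen, 1995). If $2^m\le n<2^{m+1}$, each dyadic cube of volume $v\ge2^{t-m}$ therefore contains between $2^mv$ and $2^{m+1}v$ of the points.

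## 3 THEORETICAL ANALYSIS

Our gap bounds use one hypothesis, on the cost as a function of the latent variable.

**Assumption 1** (Latent smoothness). *Each function $f_i(z)=\ell(X_i,G_\theta(z))$ is differentiable on $[0,1]^d$. Its gradient has norm at most $K$ and is $K$-Lipschitz.*

For squared loss, this holds for every twice continuously differentiable generator. The data, the network, and $p$ enter our bounds only through $K$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and, for balanced lattices, on $A$.

### 3.1 A gap leaves a certificate in the latent dimension

We first reduce the problem to the geometry of a finite sequence in $\mathbb R^d$.

**Lemma 1** (Latent certificate). *Under Assumption 1, let $\pi$ be $B$-stable with gap $\Delta>0$, and let $N=\lceil B/2\rceil$. There are points $w_1,\dots,w_N\in\mathbb R^d$ of norm at most $2\sqrt d+1$ such that*
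$$
\|w_k-w_l\|^2\ge\frac{4\Delta}{K}\,|k-l|\qquad\text{for all }k,l.
$$

It remains to determine how much room such a sequence needs. In the plane, counting disjoint discs and comparing the two endpoints both give only $\Delta=O(K/B)$. The next lemma gains more by using all intermediate scales.

**Lemma 2** (Planar inequality). *If $N\ge2$ and $z_1,\dots,z_N\in\mathbb R^2$ satisfy $\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$, then*
$$
\operatorname{diam}\{z_1,\dots,z_N\}^2\ge cN\log^2N.
$$

### 3.2 Sharp rates for arbitrary codes

Define
$$
\rho_1(B)=\frac1{B^2},\qquad \rho_2(B)=\frac1{B\log^2B},\qquad \rho_d(B)=\frac1B\quad(d\ge3).
$$
Write $|k|_L$ for the distance from $k$ to $L\mathbb Z$. Our lower bounds use closed loops that are as compact as the preceding constraints allow.

**Lemma 3** (Compact loops). *Let $d\in\{2,3\}$. There are $L\ge2B$ and points $z_i\in[0,S]^d$, indexed by $i\in\mathbb Z/L\mathbb Z$, such that*
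$$
S^2\le\frac{C}{\rho_d(B)},\qquad \|z_{i+1}-z_i\|=1,\qquad \|z_i-z_j\|^2\ge|i-j|_L .
$$

Taking $B$ consecutive points of the planar loop shows that Lemma 2 is sharp.

**Proposition 1** (Three regimes). *Under Assumption 1, every $B$-stable assignment satisfies*
$$
\Delta\le CK\rho_d(B).
$$
*Conversely, for every $d$ and $B$ there is an instance with squared loss that satisfies Assumption 1, has $\bar{\mathcal L}=0$, and has a $B$-stable assignment with $\Delta\ge cK\rho_d(B)$. For $d\ge2$, its generator is the identity.*

In these examples the generator reproduces the data exactly, so the entire reported loss is due to blocking. The identity generator also gives a statement about ordinary optimal transport. A coupling is called *$B$-cyclically monotone* if no $B$ pairs in its support can be rematched at smaller total squared distance.

**Corollary 1** (Quadratic transport). *Let $d\ge2$. Over all probability measures $\mu,\nu$ on $[0,1]^d$ and all their $B$-cyclically monotone couplings $\gamma$, the supremum of*
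$$
\int\|x-y\|^2\,d\gamma-W_2^2(\mu,\nu)
$$
*has order $1/(B\log^2B)$ if $d=2$, and order $1/B$ if $d\ge3$.*

### 3.3 Sharp rates for a lattice

The loops of Lemma 3 leave wide empty regions between their strands. A balanced lattice fills those regions with codes. A block can then close a partial improving cycle by returning through many short, inexpensive moves.

**Proposition 2** (Lattice rate). *Let the codes form an $A$-balanced lattice. Under Assumption 1, every $B$-stable assignment satisfies*
$$
\Delta\le CK\left(\frac1{B^2}+\frac{n^{-1/d}}{B}\right).\tag{1}
$$
*Conversely, let $d\ge2$. There is $c_0=c_0(d,A)>0$ with the following property. For every $A$-balanced lattice and every $2\le B\le c_0n$, some data and smooth generator, with squared loss, admit a $B$-stable assignment for which (1) holds in reverse, with $c$ in place of $C$.*

The lower bound holds for each lattice separately. Thus no choice of scrambling can improve the order. Its construction for the second term uses data dimension $p=d+n$.

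### 3.4 Stationarity rate

Consider the iteration that takes a gradient step
$$
\theta^{t+1}=\theta^t-\eta\nabla_\theta\mathcal L(\theta^t,\pi^t)
$$
and then applies block steps to $\pi^t$ until it obtains an assignment $\pi^{t+1}$ that is $B$-stable at $\theta^{t+1}$. Let $\pi^0$ be $B$-stable at $\theta^0$, and let $\theta$ range over a Euclidean space. We write $\partial$ for the generalized gradient of Clarke (1990).

**Proposition 3** (Stationarity under blocking). *Suppose that every $\mathcal L(\cdot,\pi)$ has a $\beta$-Lipschitz gradient, that $0<\eta\le1/\beta$, and that Assumption 1 holds with the same $K$ at all iterates. Let $\varepsilon$ be the gap bound of Proposition 1 or, for a balanced lattice, of Proposition 2. For every $T\ge1$, there are $t<T$, a parameter $\theta'$, and $H\in\partial\bar{\mathcal L}(\theta')$ such that*
$$
\|\theta'-\theta^t\|\le\sqrt{\varepsilon/\beta},\qquad 
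\|H\|\le\sqrt{\frac{2\mathcal L(\theta^0,\pi^0)}{\eta T}}+3\sqrt{\beta\varepsilon}.
$$

The first term in the bound on $H$ is the rate that Anonymous (2026) proves for exact assignment. On a balanced lattice with $n\ge B^d$, both errors due to blocking are $O(1/B)$.

## 4 SCALABILITY

Table 1 inverts our bounds. It gives the order of the block size that is necessary and sufficient for every stable assignment to have gap at most $K\varepsilon$, for small $\varepsilon$.

**Table 1:** Worst-case gaps and required block sizes. The last row applies while the block size is at most $c_0n$.

| Latent codes | Worst $\Delta/K$ | Block size |
|---|---|---|
| Arbitrary, $d=1$ | $B^{-2}$ | $\varepsilon^{-1/2}$ |
| Arbitrary, $d=2$ | $1/(B\log^2B)$ | $1/(\varepsilon\log^2(1/\varepsilon))$ |
| Arbitrary, $d\ge3$ | $B^{-1}$ | $\varepsilon^{-1}$ |
| Balanced, $d\ge2$ | $B^{-2}+n^{-1/d}B^{-1}$ | $\varepsilon^{-1/2}+n^{-1/d}\varepsilon^{-1}$ |

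For balanced lattices and fixed $B$, the gap vanishes when $n\le B$. Its worst order, $B^{-1-1/d}$, occurs when $n$ is a sufficiently large constant multiple of $B$. The order then decreases until $n$ reaches $B^d$, and stays at $B^{-2}$ afterwards. Each block sees a smaller fraction of the data as $n$ grows, but the finer lattice offers it cheaper return paths.

## 5 CONCLUSION AND LIMITATIONS

We determined the worst-case error of stalled block assignment, both for arbitrary latent codes and for every balanced lattice in dimension at least two. Low latent dimension alone improves on the generic $1/B$ bound exactly when $d\le2$. An evenly spread lattice improves on it polynomially in every fixed dimension.

The upper bounds require stability, which a few random sweeps need not achieve. They concern blocks of currently matched pairs and a single smooth cost. They do not analyze NeuroSQL's separate spatial proposal, its use of different matching and regression losses on images, or ReLU generators. Proposition 1 applies to a Gaussian lattice after rescaling its bounding cube, which enlarges $K$. Proposition 2 does not apply there, because the tails are not balanced. Finally, the lower bounds are worst-case statements at a fixed generator, and we do not claim that typical training runs encounter them.

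## A SEQUENCES WITH SQUARE-ROOT SEPARATION

### A.1 Proof of Lemma 2.

*Proof.* We extend the index $i$ to a function on the plane. The Sobolev inequality then shows that area accumulated at small scales forces more area at larger scales. The case $N=2$ is immediate, so assume $N\ge3$.

**Step 1: extending the index.** Put
$$
\delta(x)=\min_i\|x-z_i\|,\qquad t(x)=\min_i\big(i+4\|x-z_i\|^2\big).
$$
Fix $x$. Let $j$ attain the first minimum and $i$ the second. Then
$$
j-i\le\|z_i-z_j\|^2\le2\|x-z_i\|^2+2\delta^2,\qquad i+4\|x-z_i\|^2\le j+4\delta^2.
$$
These inequalities give $\|x-z_i\|^2\le3\delta^2$ and $j-2\delta^2\le t(x)\le j+4\delta^2$. The function $t$ is locally Lipschitz, and almost everywhere its gradient is $8(x-z_i)$. Hence
$$
\|\nabla t\|\le14\delta\quad\text{a.e.},\qquad |t(x)-j|\le4\delta(x)^2.\tag{2}
$$

For an integer $k\ge0$, call an integer $s$ *$k$-admissible* if $[s-4^k,s+4^k]\subset[1,N]$. Whenever such integers exist, define
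$$
E_k(s)=\{x:\delta(x)\le2^k,\ |t(x)-s|\le4^k\},\qquad 
m_k=\min_{s\ k\text{-admissible}}4^{-k}|E_k(s)|,
$$
where $|E|$ denotes area. The open discs of radius $1/2$ about the $z_j$ are disjoint. By (2), $E_k(s)$ contains those with $|j-s|\le4^k-1$. There are at least $4^k$ of them, so $m_k\ge1/2$.

**Step 2: one scale.** Let $\chi(r)=\min\{1,(2-r)_+\}$. For $k$-admissible $s$, set
$$
u=\chi(2^{-k}\delta)\,\chi(4^{-k}|t-s|).
$$
This Lipschitz function equals one on $E_k(s)$ and is supported in $\{\delta\le2^{k+1},\ |t-s|\le2\cdot4^k\}$. By (2), almost everywhere on that set,
$$
\|\nabla u\|\le2^{-k}\mathbf 1\{\delta\ge2^k\}+14\cdot4^{-k}\delta\le15\cdot4^{-k}\delta.
$$
The planar Sobolev inequality states that $\|u\|_{L^2}\le\|\nabla u\|_{L^1}$ for compactly supported Lipschitz functions. Since $\|u\|_{L^2}\ge2^k\sqrt{m_k}$, we obtain
$$
4^k\sqrt{m_k}\le15\int_{\{|t-s|\le2\cdot4^k\}}\omega_k,\qquad 
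\omega_k=2^{-k}\delta\,\mathbf 1\{\delta\le2^{k+1}\}.\tag{3}
$$

**Step 3: summing over scales.** Let $s_0$ be $l$-admissible and let $k\le l-2$. The interval $[s_0-4^l,s_0+4^l]$ contains at least
$$
\lfloor2\cdot4^{l-k}/5\rfloor\ge4^{l-k}/3
$$
disjoint intervals $[s-2\cdot4^k,s+2\cdot4^k]$ with integer centers. These centers are $k$-admissible. Summing (3) over them gives
$$
4^l\sqrt{m_k}\le45\int_{E_l(s_0)}\omega_k.
$$
A geometric series shows that $\sum_k\omega_k\le4$ pointwise. Summing over $k$ and minimizing over $s_0$ therefore yields
$$
\sum_{k=0}^{l-2}\sqrt{m_k}\le180\,m_l.\tag{4}
$$

We claim that $m_l\ge\kappa^2(l+1)^2$ with $\kappa=1/1620$. Step 1 covers $l=0,1$. For $l\ge2$, induction and (4) give
$$
m_l\ge\frac{\kappa}{180}\,\frac{l(l-1)}2\ge\frac{\kappa}{180}\,\frac{(l+1)^2}{9}=\kappa^2(l+1)^2.
$$

Finally, take the largest $l$ with $2\cdot4^l+1\le N$, so that $4^l\ge N/8$. For $l$-admissible $s$, we have $|E_l(s)|\ge cN\log^2N$. The diameter $D$ of the sequence satisfies $D\ge\sqrt{N-1}\ge2^l$. Thus $E_l(s)$ lies in the disc of radius $2D$ about $z_1$, which proves the lemma. □

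### A.2 Proof of Lemma 3.

*Proof.* We build a closed curve of the type introduced by Moore (1900), and then widen the gaps between its dyadic pieces.

**Step 1: a hierarchical cycle.** We construct oriented Hamiltonian cycles $\Gamma_m$ of the grids $\{0,\dots,2^m-1\}^d$. Start from any Hamiltonian cycle $\Gamma_1$ of $\{0,1\}^d$.

Given $\Gamma_m$, replace each vertex $v$ by the cell $2v+\{0,1\}^d$. For each oriented edge, choose a grid edge between the corresponding cells whose tail has odd coordinate sum. Each cell is then entered at an even vertex and left at an odd vertex. In a square or a cube, any two vertices of opposite parity are joined by a Hamiltonian path, as one checks directly. Inserting these paths gives $\Gamma_{m+1}$.

For $k<m$, contracting the dyadic cubes of side $2^k$ turns $\Gamma_m$ into $\Gamma_{m-k}$. In particular, each such cube is traversed in one piece, and two such cubes are joined by at most one edge.

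**Step 2: widening the gaps.** In each coordinate, say that the slab between the values $a-1$ and $a$ has *level $k$* if $2^k$ is the largest power of two dividing $a$. Stretch every slab of level $k$ to width
$$
g_k=\lceil2^{dk/2}\rceil.
$$
The image of $\Gamma_m$ is a simple closed curve along the integer grid. We keep the words vertex, edge, and dyadic cube for their images. Write $\operatorname{arc}$ for the shorter distance along the curve.

Vertices in different dyadic cubes of original side $2^k$ are separated by a slab of level at least $k$. Their sup-norm distance is therefore at least $g_k$. A dyadic cube of original side $2^l$ contains at most $2^{d(l-k)}$ edges of level $k<l$. The curve inside it thus has length at most
$$
\sum_{k<l}2^{d(l-k)}g_k\le4\cdot2^{dl}.
$$
Apply these two facts to the smallest dyadic cube containing distinct vertices $v,v'$. We obtain
$$
\operatorname{arc}(v,v')\le4\cdot2^{dl}\le32\,g_{l-1}^2\le32\|v-v'\|_\infty^2.\tag{5}
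$$

**Step 3: points inside edges.** Let $z,z'$ lie on the curve, and put $r=\|z-z'\|_\infty$. If they share an edge, then $\operatorname{arc}(z,z')\le r$. Otherwise, we claim that each is within distance $r$ of an endpoint of its edge.

Suppose that $z$ is farther than $r$ from both ends of an edge of level $k$. Then $g_k>2r$, and $z'$ lies strictly inside the same slab, on a different parallel edge. The lower endpoints of these two edges belong to different dyadic cubes of original side $2^k$, since otherwise two edges would join the same pair of cubes. These endpoints agree in the coordinate along the edges, so they differ by at least $g_k$ in another coordinate. This gives $r\ge g_k$, a contradiction.

The two nearby endpoints are within sup-norm distance $3r$. By (5),
$$
\operatorname{arc}(z,z')\le2r+288r^2,
$$
which is at most $290r^2$ when $r\ge1$. When $r<1$, the points lie on the same or consecutive unit segments, because disjoint unit segments of the integer grid are at sup-norm distance at least one. In that case $\operatorname{arc}(z,z')=\|z-z'\|_1$.

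**Step 4: rescaling.** Dilate the curve by $290$ and list its integer points in order as $z_0,\dots,z_{L-1}$. Consecutive points are at distance one, and $L\ge2^{dm}$. For pairs that had $r\ge1$ before dilation,
$$
|i-j|_L\le(290r)^2\le\|z_i-z_j\|^2.
$$
For the other pairs, $|i-j|_L=\|z_i-z_j\|_1\le\|z_i-z_j\|^2$, since the coordinates are integers.

The curve lies in a cube of side $S=290\sum_{k<m}2^{m-1-k}g_k$. This equals $145\,m2^m$ for $d=2$ and is at most $C2^{3m/2}$ for $d=3$. Choosing the least $m$ with $2^{dm}\ge2B$ completes the proof. □

## B PROOFS

In Sections B.1–B.5 the generator is fixed, and we relabel the codes so that the assignment under study is the identity. The symbol $\pi$ there denotes the usual constant. In upper bounds, we divide the cost by $K$ and assume $K=1$. In lower bounds, it suffices to construct instances with $K\le C$.

Give the directed edge $i\to j$ the weight
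$$
a(i,j)=f_i(Q_j)-f_i(Q_i).
$$
Then $\Delta=-\min_{\sigma\in S_n}\frac1n\sum_i a(i,\sigma(i))$. Stability means that every cycle with at most $B$ edges has nonnegative weight. The same then holds for closed walks with at most $B$ edges, since they decompose into cycles.

When $K=1$, put $y_i=Q_i-\nabla f_i(Q_i)$, so that $\|y_i\|\le\sqrt d+1$. Assumption 1 gives
$$
a(i,j)\le\langle\nabla f_i(Q_i),Q_j-Q_i\rangle+\tfrac12\|Q_j-Q_i\|^2.
$$
Adding the inequality with $i,j$ exchanged and using stability, we obtain
$$
0\le a(i,j)+a(j,i)\le\langle y_i-y_j,Q_i-Q_j\rangle.\tag{6}
$$

### B.1 Proof of Lemma 1.

*Proof.* Choose a cycle of minimum mean edge weight, and call this mean $-\lambda$. An optimal permutation is a union of cycles, so $\lambda\ge\Delta>0$. By stability, the chosen cycle has length $L>B$. Label its vertices $1,\dots,L$ in order.

Fix $1\le i<j\le B$, and let $P$ be the weight of the arc $i\to i+1\to\dots\to j$. Closing this arc gives a cycle with at most $B$ edges, so
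$$
P+a(j,i)\ge0.
$$
Replacing the arc by the edge $i\to j$ in the long cycle gives a cycle with $L-(j-i)+1$ edges. Minimality of the mean implies
$$
-\lambda L-P+a(i,j)\ge-\lambda\big(L-(j-i)+1\big).
$$
Adding these inequalities and applying (6) yields
$$
\lambda(j-i-1)\le\langle y_i-y_j,Q_i-Q_j\rangle\le\tfrac14\|(y_i+Q_i)-(y_j+Q_j)\|^2.
$$
Take $w_k=y_{2k-1}+Q_{2k-1}$ for $1\le k\le\lceil B/2\rceil$. The conclusion follows from $2|k-l|-1\ge|k-l|$ for $k\ne l$. □

### B.2 Proof of Proposition 1.

*Proof.* **Upper bound.** We always have $\Delta\le\sqrt d$, so assume $B\ge3$ and $\Delta>0$. Divide the points of Lemma 1 by $2\sqrt\Delta$. The resulting $N\ge2$ points satisfy $\|z_k-z_l\|^2\ge|k-l|$ and have squared diameter at most $C/\Delta$.

On the line, they are pairwise at distance at least one, so their squared diameter is at least $(N-1)^2$. In the plane, it is at least $cN\log^2N$ by Lemma 2. In every dimension, it is at least $N-1$. These are the three asserted bounds.

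**Lower bound.** We construct $n=L\ge2B$ codes, indexed cyclically, whose images $Y_i=G(Q_i)$ satisfy
$$
\|Y_{i+1}-Y_i\|^2=\lambda,\qquad \|Y_i-Y_j\|^2\ge\lambda|i-j|_L,\qquad \lambda\ge c\rho_d(B).\tag{7}
$$
Given these, set $X_i=Y_{i+1}$. The optimal cost is zero, and the identity assignment has cost $\lambda$. Reassigning along a cycle $i_1\to\dots\to i_k\to i_{k+1}=i_1$, with $k\le B$, gives those $k$ observations total cost at least
$$
\lambda\sum_{r=1}^k|i_r+1-i_{r+1}|_L\ge\lambda|k|_L=\lambda k.
$$
This is their current total cost, so the identity is $B$-stable.

For $d\in\{2,3\}$, take $Q_i=z_i/S$ from Lemma 3 and $G(z)=z$. Then (7) holds with $\lambda=S^{-2}$, and we may take $K=2\sqrt d$. For $d>3$, embed the three-dimensional loop.

For $d=1$, take $L=2B$, $Q_i=i/L$ for $0\le i<L$, and $G(z)=(\cos2\pi z,\sin2\pi z)$. Then $K\le C$, and we set $\lambda=4\sin^2(\pi/L)$. Condition (7) reduces to
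$$
\sin^2(\pi k/L)\ge k\sin^2(\pi/L),\qquad 0\le k\le L/2.
$$
This is an equality for $k=0,1$. For $k=2$, it follows from $4\cos^2(\pi/L)\ge2$. For $k\ge3$, the left side is at least $4k^2/L^2\ge k\pi^2/L^2$. □

### B.3 Proof of Corollary 1.

*Proof.* Draw independent pairs $(X_i,Q_i)$ from $\gamma$. Almost surely, their identity matching is $B$-stable for every $n$. Apply Proposition 1 with the identity generator. As $n\to\infty$, the matching cost converges to the cost of $\gamma$, and both empirical marginals converge in $W_2$. This proves the upper bound. The examples of Section B.2 give the lower bound. □

### B.4 Proof of Proposition 2: upper bound.

*Proof.* We show that round trips through the lattice are inexpensive on average, and use them to close pieces of an optimal permutation. As before, assume $B\ge3$.

**Step 1: a monotone field.** A set of pairs $(x,y)$ is *monotone* if $\langle y-y',x-x'\rangle\ge0$ for any two of its members. We use the following form of the theorem of Debrunner & Flor (1964). If $\mathcal C\subset\mathbb R^d$ is nonempty, compact and convex, $\mathcal M\subset\mathbb R^d\times\mathcal C$ is monotone, and $x\in\mathbb R^d$, then $\mathcal M\cup\{(x,y)\}$ is monotone for some $y\in\mathcal C$.

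By (6), this theorem and Zorn's lemma give a monotone map $V:\mathbb R^d\to\mathbb R^d$ with $\|V\|\le\sqrt d+1$ and
$$
\langle V(x)-y_i,x-Q_i\rangle\ge0\qquad\text{for all }x,i.\tag{8}
$$
Monotone maps are continuous almost everywhere, hence measurable.

Let $\xi$ be a standard Gaussian vector, and set
$$
V_s(x)=\mathbb E\,V(x+s\xi),\qquad D_s=\operatorname{div}V_s.
$$
The map $V_s$ is smooth and monotone, so the symmetric part of its Jacobian is positive semidefinite with trace $D_s$. This observation, differentiation of the Gaussian kernel, and the divergence theorem give, respectively,
$$
\langle\nabla V_s(x)v,v\rangle\le D_s(x)\|v\|^2,\qquad 
\mathbb E\langle V(x+s\xi),s\xi\rangle=s^2D_s(x),\qquad 
\int_{[-1,2]^d}D_s\le C.\tag{9}
$$

The distribution $\operatorname{div}V$ is a nonnegative measure, and $D_s$ is its convolution with the density $\varphi_s$ of $s\xi$. If $\|x'-x\|\le6s$, then $\varphi_s(x'-z)\le2^de^9\varphi_{2s}(x-z)$ for all $z$. Hence
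$$
0\le D_s(x')\le CD_{2s}(x)\qquad\text{whenever }\|x'-x\|\le6s.\tag{10}
$$

**Step 2: one short round trip.** Suppose that $Q_i,Q_j$ lie within distance $2s$ of $x$. Put $v=Q_j-Q_i$, $x_+=Q_j+v$, and $x_-=Q_i-v$. Apply (8) at $x_++s\xi$ with index $j$, and at $x_-+s\xi$ with index $i$. Taking expectations and adding gives
$$
\langle y_j-y_i,v\rangle\le\langle V_s(x_+)-V_s(x_-),v\rangle+s^2D_s(x_+)+s^2D_s(x_-).
$$
Here $x_+-x_-=3v$, $\|v\|\le4s$, and the segment $[x_-,x_+]$ lies within $6s$ of $x$. Integrating along it and using (6), (9), and (10), we obtain
$$
a(i,j)+a(j,i)\le Cs^2D_{2s}(x).\tag{11}
$$

**Step 3: long round trips.** Let $m=\min\{\lfloor B/3\rfloor,\lfloor1/h\rfloor\}$ and $s=(A+\sqrt d)/m$. For each pair of indices $(o,i)$, put
$$
x_k=(1-k/m)Q_o+(k/m)Q_i.
$$
Choose indices $i_0=o,i_1,\dots,i_m=i$ with $\|Q_{i_k}-x_k\|\le Ah$. Let $W^+(o,i)$ be the weight of this walk, and $W^-(o,i)$ the weight of its reversal. Both $Q_{i_k}$ and $Q_{i_{k+1}}$ lie within $s$ of $x_k$.

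Now choose $o,i$ independently and uniformly. Perturb $Q_o,Q_i$ by independent vectors uniform in the ball of radius $h$, and let $\tilde x_k$ be the corresponding convex combination. By balance and $nh^d=1$, each perturbed endpoint has density at most $C$. The endpoints are independent and one coefficient is at least $1/2$, so $\tilde x_k$ also has density at most $C$. It lies in $[-1,2]^d$, within distance $h\le s$ of $x_k$.

Applying (11) at $\tilde x_k$, and then the integral bound in (9), gives
$$
\mathbb E\big[W^+(o,i)+W^-(o,i)\big]\le Cs^2\sum_{k<m}\mathbb E\,D_{2s}(\tilde x_k)\le\frac Cm.\tag{12}
$$

**Step 4: closing optimal moves.** Let $\sigma$ be an optimal permutation and let $q=\lfloor B/3\rfloor$. Walk from $o$ to $i$ as in Step 3, follow $q$ edges of $\sigma$, and return to $o$ by a reversed walk from Step 3. This closed walk has at most $B$ edges, so
$$
0\le W^+(o,i)+\sum_{r=0}^{q-1}a\big(\sigma^r(i),\sigma^{r+1}(i)\big)+W^-\big(o,\sigma^q(i)\big).
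$$
Each $\sigma^r(i)$ is uniform and independent of $o$. Taking expectations and using (12) gives $q\Delta\le C/m$. Since $1/m\le C(1/B+h)$, this proves (1). □

### B.5 Proof of Proposition 2: lower bound.

*Proof.* We select a ring of codes and use it in two constructions, one for each term of (1). By decreasing $c_0$, we may assume that $n$ is sufficiently large.

**Step 1: a ring of codes.** Let $z_*$ be the center of the cube. The map
$$
\Psi(\phi,u)=z_*+\tfrac18\big((2+u_1)\cos2\pi\phi,\ (2+u_1)\sin2\pi\phi,\ u_2,\dots,u_{d-1}\big)
$$
is a bi-Lipschitz embedding of $(\mathbb R/\mathbb Z)\times[0,1]^{d-1}$ into the cube. Let $M$ be the largest even integer at most $c_1/h$. Choose $c_1$ small enough that the points
$$
\Psi(\alpha/M,b/M),\qquad \alpha\in\{0,\dots,M-1\},\quad b\in\{1,\dots,M\}^{d-1},
$$
are pairwise at distance at least $4Ah$. Select a code within $Ah$ of each, and label it $(\alpha,b)$. There are $M^d\ge cn$ selected codes. Their pairwise distances are at least $2h$, and are comparable to
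$$
h\big(|\alpha-\alpha'|_M+\|b-b'\|\big).\tag{13}
$$

**Step 2: small blocks.** Suppose that $B\le c_2/h$, with $c_2>0$ to be chosen. It suffices to obtain $\Delta\ge c/B^2$. We discretize the rotation example.

Let $J(z)=(-z_2,z_1,0,\dots,0)$. Take $G(z)=z$ and $X_i=Q_i+J(Q_i-z_*)/B$ for all $i$. Then $K\le C$, and with $v=Q_j-Q_i$,
$$
a(i,j)=\|v\|^2-\frac2B\langle J(Q_i-z_*),v\rangle.
$$
Consider a cycle with at most $B$ edges and Euclidean perimeter $P$. The squared lengths sum to at least $P^2/B$. Since the vectors $v$ sum to zero, we may replace $z_*$ by a vertex of the cycle. Every vertex is within $P/2$ of that one, so the subtracted terms sum to at most $P^2/B$. The identity is therefore $B$-stable.

For small $c_2$, some multiple $\vartheta$ of $2\pi/M$ lies in $[1/(128B),1/(64B)]$. Permute the selected codes by advancing their angular labels through $\vartheta$. The ring has radii between $1/4$ and $3/8$, and each selected code is within $Ah$ of its ideal position. Thus each move satisfies
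$$
\|v\|\le\vartheta+Ch,\qquad \langle J(Q_i-z_*),v\rangle\ge\vartheta/32-Ch.
$$
Its weight is at most
$$
2\vartheta^2-\frac{\vartheta}{16B}+C\left(h^2+\frac hB\right)\le-\frac1{4096B^2}+\frac{C(c_2^2+c_2)}{B^2}.
$$
Fix $c_2$ so that this is at most $-c/B^2$. At least $cn$ codes move, so $\Delta\ge c/B^2$.

**Step 3: loops for large blocks.** Suppose now that $B>c_2/h$. It suffices to obtain $\Delta\ge ch/B$. Put $q=\lceil2B/M\rceil$ and $L=Mq$. Then $2B\le L\le CB$, and $q\le M^{d-1}$ if $c_0$ is small enough.

Traverse the grid $\{1,\dots,M\}^{d-1}$ by a serpentine Hamiltonian path. Cut it into pieces of $q$ consecutive vertices and discard the remainder, which is at most half the path. Call a selected code *active* if its label $b$ is retained. There are at least $cn$ active codes.

For each piece $b_1,\dots,b_q$, form the loop
$$
(0,b_1),\dots,(0,b_q),\ (1,b_q),\dots,(1,b_1),\ (2,b_1),\dots,(M-1,b_1).
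$$
It closes because $M$ is even, and it has $L$ vertices. Let $\sigma(i)$ be the successor of an active index $i$, and let $\tau(i)\in\{0,\dots,L-1\}$ be its position in its loop. By (13), $\|Q_{\sigma(i)}-Q_i\|\le Ch$.

An index with angular label $\alpha$ has position in $[\alpha q,(\alpha+1)q)$. Since $q\le CBh$, any two distinct active indices, even on different loops, satisfy
$$
|\tau(i)-\tau(j)|_L\le q\big(|\alpha-\alpha'|_M+1\big)\le CB\|Q_i-Q_j\|.\tag{14}
$$

**Step 4: the cost of returning.** Consider any walk through the full lattice between distinct active indices $i,j$. Delete closed portions so that its indices are distinct. Any $A$ consecutive steps then have total length greater than $h$, since otherwise a ball of radius $h$ would contain $A+1$ codes.

Split the walk into groups of between $A$ and $2A$ steps. If it has fewer than $A$ steps, use a single group, whose length is at least $2h$. Every group has length at least $h$ and at most $2A$ steps. Applying Cauchy–Schwarz within each group, and then (14), gives
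$$
\sum\|\text{step}\|^2\ge\frac h{2A}\|Q_i-Q_j\|\ge\lambda|\tau(i)-\tau(j)|_L,\qquad \lambda=\frac{c_3h}{B},\tag{15}
$$
for a small constant $c_3>0$. This also holds for the original walk, and trivially when $i=j$. Since $B>c_2/h$, we have $\lambda\le Ch^2$.

**Step 5: the generator.** Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$. Set $\psi_i=0$ for inactive $i$. For active $i$, set
$$
\psi_i(z)=\chi\!\left(\frac{z-Q_{\sigma(i)}}h\right)\Big(\|z-Q_{\sigma(i)}\|^2-\lambda-\|z-Q_i\|^2\Big).
$$
These functions have disjoint supports. The second factor is affine, has gradient $O(h)$, and has size $O(h^2)$ on the support of the first. Hence $\psi=(\psi_1,\dots,\psi_n)$ and its first two derivatives are bounded by $C$.

Let $e_i$ denote the coordinate vectors of $\mathbb R^n$, and define
$$
G(z)=(z,\psi(z)),\qquad X_i=(Q_i,-e_i/2).
$$
Assumption 1 holds with $K\le C$, and
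$$
f_i(z)=F_i(z)+\|\psi(z)\|^2+\tfrac14,\qquad F_i(z)=\|z-Q_i\|^2+\psi_i(z).
$$
The terms independent of $i$ cancel around any cycle, and $F_i(Q_i)=0$. We may therefore use $F_i(Q_j)$ as the weight of $i\to j$. For inactive $i$, this is $\|Q_j-Q_i\|^2$. For active $i$,
$$
F_i(Q_j)\ge\min\big\{\|Q_j-Q_i\|^2,\ \|Q_j-Q_{\sigma(i)}\|^2-\lambda\big\},\qquad F_i(Q_{\sigma(i)})=-\lambda.\tag{16}
$$
Applying $\sigma$ to all active indices shows that $\Delta\ge c\lambda\ge ch/B$.

**Step 6: stability.** Take a cycle with at most $B$ edges, and lower its weights to the bounds in (16). Call a step *ordinary* if it is charged its squared length. Whenever the second term in (16) is smaller, replace $i\to j$ by a *forward* move $i\to\sigma(i)$ of weight $-\lambda$, followed by an ordinary step $\sigma(i)\to j$.

Let $k\le B\le L/2$ be the number of forward moves. If $k=0$, the total weight is nonnegative. Otherwise, the forward moves are separated by ordinary walks with active endpoints. Each forward move increases $\tau$ by one modulo $L$, so the changes of $\tau$ across the ordinary walks sum to $-k$ modulo $L$. By (15), these walks have total weight at least $\lambda|k|_L=\lambda k$. This offsets all forward moves, so the identity is $B$-stable. □

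### B.6 Proof of Proposition 3.

*Proof.* Block steps do not increase the objective. As in Anonymous (2026), the descent lemma therefore gives
$$
\mathcal L(\theta^{t+1},\pi^{t+1})\le\mathcal L(\theta^t,\pi^t)-\frac\eta2\|\nabla_\theta\mathcal L(\theta^t,\pi^t)\|^2.
$$
Summing and using $\mathcal L\ge0$, we find $t<T$ with
$$
\|\nabla_\theta\mathcal L(\theta^t,\pi^t)\|^2\le\frac{2\mathcal L(\theta^0,\pi^0)}{\eta T}.
$$

We transfer this bound to $\bar{\mathcal L}$ by a perturbation argument in the style of Ekeland (1974). The function
$$
\theta\longmapsto\mathcal L(\theta,\pi^t)-\bar{\mathcal L}(\theta)+\beta\|\theta-\theta^t\|^2
$$
is locally Lipschitz, is at least $\beta\|\theta-\theta^t\|^2$, and has value at most $\varepsilon$ at $\theta^t$. It therefore has a minimizer $\theta'$ with $\|\theta'-\theta^t\|\le\sqrt{\varepsilon/\beta}$.

Its Clarke gradient contains zero at $\theta'$. All terms other than $-\bar{\mathcal L}$ are continuously differentiable, and $\partial(-\bar{\mathcal L})=-\partial\bar{\mathcal L}$. Hence
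$$
H:=\nabla_\theta\mathcal L(\theta',\pi^t)+2\beta(\theta'-\theta^t)\in\partial\bar{\mathcal L}(\theta').
$$
Finally, $\|H\|\le\|\nabla_\theta\mathcal L(\theta^t,\pi^t)\|+3\beta\|\theta'-\theta^t\|$. □

## C EXTENDED RELATED WORK

**Block and minibatch transport.** The closest works are Chambolle & Hertrich (2026) and Jiang et al. (2026). The former show that minibatch rematching leaves the quadratic cost unchanged exactly on $B$-cyclically monotone couplings, and study the resulting limits of reflow. The latter study Definition 1 under the name cycle stability, and give sufficient conditions for pairwise stability to imply exact optimality. Our results give the sharp worst-case excess cost of these stable objects. Boïté et al. (2026) analyze averages of plans computed on independent batches, which are different from the limits of repeated refinement. Xie et al. (2022) prove convergence of randomized block methods to the exact optimum, using working sets whose size grows with $n$.

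**Cycles and monotone maps.** Minimum mean cycles are a classical measure of suboptimality (Goldberg & Tarjan, 1989). The change of variables $y_i+Q_i$ in Lemma 1 is due to Minty (1962). Closing paths through a base point goes back to Rockafellar (1966), and also appears in the anchored optimality condition of Jiang et al. (2026). The term $B^{-2}$ in the lower bound of Proposition 2 adapts the rotation example of Asplund (1970).

**Whitney arcs and Sard's theorem.** Whitney (1935) constructed a function that is nonconstant on an arc of critical points. Besicovitch & Schoenberg (1961) studied the critical role of the quadratic modulus for functions on planar arcs. Relatedly, a $C^{1,1}$ function on the plane has a null set of critical values (Bates, 1993; see also Bourgain et al., 2010). Lemma 2 is a finite, quantitative counterpart of this phenomenon, and we are not aware of an earlier version with the sharp logarithm. Separating the pieces of a space-filling curve is an idea found in Osgood (1903) and Whitney (1935), and the three-dimensional loop is related to snowflake embeddings (Assouad, 1983). Lemma 3 chooses the gap widths to match Lemma 2 and obtains the exact unit-step inequalities that stability requires.
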